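# A Short Regret Proof for Bayesian Optimization with Categorical and Category-Specific Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit-BO applies Thompson sampling to functions of one categorical input and several continuous inputs whose domain depends on the category. Its main guarantee is a Bayesian regret of $\mathcal O(\sqrt{CT^{\alpha+1}\log T})$ after $T$ evaluations, where $C$ is the number of categories and $T^\alpha$ bounds the information gain. We give a short, self-contained proof of this guarantee and of its batch version. We cut the domain into small cells and represent each cell by its point of *least posterior variance*. Rounding a query to its representative then cannot increase the variance, so the regret follows from one Gaussian exponential moment and the usual sum of variances. The proof uses no confidence bounds and no Lipschitz estimate for the posterior standard deviation. For $T\ge C$, it also improves the factor $\sqrt C$ to $\sqrt{C^{1-\alpha}}$.

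## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by maintaining a Gaussian process (GP) model of it. Thompson sampling (TS) chooses each query by maximizing a random function drawn from the posterior. Nguyen et al. (2020) used TS for problems such as model selection, where each value of a categorical input has its own continuous search space. They called the method Bandit-BO and stated regret bounds for its sequential and batch forms (their Theorems 3 and 4).

Their analysis separates the cost of choosing a wrong category from the cost of choosing a wrong point within it. Both parts rely on a cited regret theorem for TS on a single GP, and two steps need further justification. First, that theorem is applied to the queries received by one category, although these come from draws conditioned on beating the other categories. Second, an inequality in expectation is used as an upper bound on a random optimum.

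The single-GP theorem has a difficulty of its own. Russo and Van Roy (2014) proved it for finite domains, and Kandasamy et al. (2018) passed to continuous domains by rounding to a grid. However, information gain controls the posterior variances at the *queried* points, whereas the grid argument produces variances at the *rounded* points. Takeno et al. (2024) identified this gap and gave the simplest complete proof that we know. They prove a confidence bound on the grid and convert it into a second-moment bound for a standardized deviation. They then return to the queried point using a Lipschitz theorem for the posterior standard deviation (Kusakawa et al. 2022), stated for linear, squared exponential and Matérn kernels. Recent analyses keep this step (Takeno and Iwazaki 2026a; Sugiura, Takeuchi, and Takeno 2026) or, in reinforcement learning, use chaining (Flynn et al. 2026).

In this work, we remove the step by letting the grid depend on the data. If each cell is represented by its least uncertain point, the required comparison of variances holds by definition. The resulting proof has three advantages:

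- It consists of two short lemmas, both proved here, and cites no regret theorem.
- It treats categories and continuous inputs together, and the same lemmas cover every batch size.
- It applies to all kernels satisfying the two original assumptions and gives explicit constants.

## 2 Related Background

### 2.1 Bayesian Optimization

Let $f\sim\mathrm{GP}(0,k)$ be observed at $x_1,\dots,x_p$ with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise, where $\sigma_\epsilon>0$. Write $G=[k(x_i,x_j)]_{i,j}$ and $\mathbf k(x)=[k(x_i,x)]_i$. The posterior is a GP with variance
$$k(x,x)-\mathbf k(x)^{\mathsf T}(G+\sigma_\epsilon^2I)^{-1}\mathbf k(x).$$
This remains true when the points are chosen using earlier observations and independent randomness. The variance depends only on the locations and does not increase when locations are added. It is continuous in $x$ if $f$ has continuous paths, since $k$ is then continuous.

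The maximum information gain (Srinivas et al. 2012) is
$$\gamma_p=\sup_{x_1,\dots,x_p}\tfrac12\log\det(I+\sigma_\epsilon^{-2}G).$$

### 2.2 Batch Bayesian Optimization

A batch method commits to $B$ queries before seeing any of their values. Desautels, Krause, and Burdick (2014) measure the cost of this delay by a ratio of posterior standard deviations. Vakili et al. (2021) instead split the queries into $B$ interleaved sequences. Both devices fit our proof. For a fixed objective in a reproducing kernel Hilbert space, Takeno and Iwazaki (2026b) make the cost of batching additive, which we do not attempt.

## 3 The Proposed Proof

### 3.1 Problem Definition

For $c=1,\dots,C$, let $f_c\sim\mathrm{GP}(0,k_c)$ be independent processes on domains $\mathcal X_c\subset\mathbb R^d$, with $k_c(x,x)\le\kappa$. As in Srinivas et al. (2012), each domain is compact and convex and lies in a cube of side $w$. Put
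$$\mathcal Z=\{(c,x):1\le c\le C,\ x\in\mathcal X_c\},\qquad f(c,x)=f_c(x).$$

Let $\mathcal H_t$ be the data available when the $t$-th query is chosen. With batch size $B$, these are the data from all completed batches. The sequential setting is $B=1$.

Bandit-BO draws one function from each category's posterior and queries the best point of the best draw. By independence, the $C$ draws together form one posterior sample $g_t$ of $f$. The algorithm is therefore
$$g_t\sim p(f\mid\mathcal H_t),\qquad z_t\in\arg\max_{z\in\mathcal Z}g_t(z),\qquad y_t=f(z_t)+\epsilon_t,$$
with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$. Its Bayesian regret is
$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathcal Z}f-f(z_t)\Big].$$

We write $\sigma_t^2(z)$ for the posterior variance given $\mathcal H_t$, and $\bar\sigma_t^2(z)$ for the posterior variance given observations at all of $z_1,\dots,z_{t-1}$. They coincide when $B=1$.

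### 3.2 Convergence Analysis

#### Sequential Setting

Everything before Theorem 3 holds for every batch size. Given $\mathcal H_t$, the functions $f$ and $g_t$ are independent and identically distributed. This has two consequences:

- Unconditionally, $g_t$ has the same law as $f$. In particular, $\mathbb E\max f=\mathbb E\max g_t=\mathbb E\,g_t(z_t)$.
- Given $\mathcal H_t$, the difference $h_t=g_t-f$ is a centered GP with variance $2\sigma_t^2$.

The expected regret of query $t$ is thus $\mathbb E\,h_t(z_t)$. For any $\lambda>0$, we can write
$$\mathrm{BayesRegret}(T)=\underbrace{\mathbb E\sum_{t=1}^T\big[h_t(z_t)-\lambda\sigma_t^2(z_t)\big]}_{R_T(\lambda)}+\lambda\,\mathbb E\sum_{t=1}^T\sigma_t^2(z_t).\tag{1}$$
We bound the two terms under the assumptions of Nguyen et al. (2020).

**Assumption 1.** The sample paths are differentiable, and there are $r,s>0$ such that for all $c$, all $i\le d$ and all $L>0$,
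$$\mathbb P\Big(\sup_{x\in\mathcal X_c}|\partial_if_c(x)|\ge L\Big)\le dr\,e^{-L^2/s^2}.$$

**Assumption 2.** There are $A>0$ and $0\le\alpha<1$ such that the maximum information gain of each $f_c$ satisfies $\gamma_p\le Ap^\alpha$ for all $p\ge1$.

Nguyen et al. take Assumption 1 from Srinivas et al. (2012) but print it without the supremum. Section A.4 shows that the rates also hold under that weaker, pointwise reading.

We use the abbreviations
$$K=d^2rsw,\qquad M=2A(\kappa+\sigma_\epsilon^2),\qquad n=\min(C,T).$$
Constants hidden in $\mathcal O(\cdot)$ depend only on $d$, $K$ and $M$.

**Lemma 1 (Upper bound on $R_T(\lambda)$).** *Under Assumption 1, for every batch size and every $\lambda>0$,*
$$R_T(\lambda)\le\frac{(d+1)\,T\log(CT)}{\lambda}+2K.$$

*Proof.* See Section A.1. ∎

**Lemma 2 (Upper bound on the variances).** *Under Assumption 2, every sequence $z_1,\dots,z_T$ in $\mathcal Z$ satisfies*
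$$\sum_{t=1}^T\bar\sigma_t^2(z_t)\le Mn^{1-\alpha}T^\alpha.$$

*Proof.* See Section A.2. ∎

**Theorem 3 (Sequential regret).** *Under Assumptions 1 and 2, for $B=1$ and $T\ge3$,*
$$\mathrm{BayesRegret}(T)\le2\sqrt{(d+1)M\,n^{1-\alpha}\,T^{\alpha+1}\log(CT)}+2K=\mathcal O\Big(\sqrt{CT^{\alpha+1}\log T}\Big).$$

*Proof.* Since $\sigma_t=\bar\sigma_t$, Eq. (1) and the two lemmas bound the regret by $a/\lambda+\lambda b+2K$, where $a=(d+1)T\log(CT)$ and $b=Mn^{1-\alpha}T^\alpha$. Taking $\lambda=\sqrt{a/b}$ gives the inequality.

For the rate, it suffices to check that $n\log(CT)\le2C\log T$. This is immediate if $C\le T$. If $C>T$, then $T\log(CT)\le2T\log C\le2C\log T$, because $u/\log u$ increases for $u\ge3$. ∎

**Cost of the categories.** For $T\ge C$, the explicit bound is $\mathcal O(\sqrt{C^{1-\alpha}T^{\alpha+1}\log T})$. Theorem 3 also implies Lemmas 1 and 2 of Nguyen et al., since their category regret and within-category regret are nonnegative and sum to the total.

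#### Batch Setting

Following Desautels, Krause, and Burdick (2014), Nguyen et al. state their batch bound in terms of a factor $\psi_B\ge1$ such that
$$\sigma_t(z)\le\psi_B\,\bar\sigma_t(z)\quad\text{for all }t\text{ and }z.\tag{2}$$
We prove their bound for any such factor. We also give an explicit sub-linear factor that does not require Eq. (2).

**Theorem 4 (Batch regret).** *Under Assumptions 1 and 2, for $T\ge3$ and any $\psi_B$ satisfying Eq. (2),*
$$\mathrm{BayesRegret}(T)\le2\psi_B\sqrt{(d+1)M\,n^{1-\alpha}\,T^{\alpha+1}\log(CT)}+2K=\mathcal O\Big(\psi_B\sqrt{CT^{\alpha+1}\log T}\Big).$$
*The same bound holds with $B^{(1-\alpha)/2}$ in place of $\psi_B$.*

*Proof.* See Section A.3. ∎

## 4 Discussion

Three ingredients are shared with earlier proofs. The identity behind Eq. (1) is the posterior matching principle of Russo and Van Roy (2014), in the form used by Takeno et al. (2024). The control of sample paths on small cells and the determinant calculation in Lemma 2 both follow Srinivas et al. (2012).

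The saving lies in what connects these ingredients. One exponential moment, Eq. (5) below, replaces the confidence bound and its conversion into a moment bound. The choice of representatives, Eq. (4), replaces the Lipschitz theorem for the posterior standard deviation and the error term that it creates.

Bounding a maximum by a sum of exponentials is classical (Boucheron, Lugosi, and Massart 2013). Liang, Rakhlin, and Sridharan (2015) use it with a quadratic penalty, and O'Donoghue and Lattimore (2021) analyze TS on finitely many arms through cumulant generating functions. Selecting the least uncertain point of a set also has a precedent: frequentist analyses of TS do so among the "unsaturated" arms (Agrawal and Goyal 2013; Chowdhury and Gopalan 2017). Our contribution is to use such a selection to define the discretization, which we have not seen elsewhere.

## 5 Conclusion

We have proved the sequential and batch regret bounds for Bandit-BO from elementary facts about Gaussian variables. The grid exists only in the analysis, so it may be chosen anew for each posterior. Placing its points where the variance is smallest removes the main complication of the continuous domain.

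## References

Agrawal, S., and Goyal, N. 2013. Thompson sampling for contextual bandits with linear payoffs. In *ICML*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chowdhury, S. R., and Gopalan, A. 2017. On kernelized multi-armed bandits. In *ICML*.

Desautels, T.; Krause, A.; and Burdick, J. 2014. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research* 15.

Flynn, H.; Watson, J.; Posner, I.; and Peters, J. 2026. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287.

Kandasamy, K.; Krishnamurthy, A.; Schneider, J.; and Póczos, B. 2018. Parallelised Bayesian optimisation via Thompson sampling. In *AISTATS*.

Kusakawa, S., et al. 2022. Bayesian optimization for cascade-type multistage processes. *Neural Computation* 34(12).

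Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

Nguyen, D.; Gupta, S.; Rana, S.; Shilton, A.; and Venkatesh, S. 2020. Bayesian optimization for categorical and category-specific continuous inputs. In *AAAI*. arXiv:1911.12473.

O'Donoghue, B., and Lattimore, T. 2021. Variational Bayesian optimistic sampling. In *NeurIPS*. arXiv:2110.15688.

Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4).

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58(5).

Sugiura, S.; Takeuchi, I.; and Takeno, S. 2026. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.

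Takeno, S.; Inatsu, Y.; Karasuyama, M.; and Takeuchi, I. 2024. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. In *ICML*. arXiv:2311.03760.

Takeno, S., and Iwazaki, S. 2026a. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Takeno, S., and Iwazaki, S. 2026b. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

Vakili, S.; Moss, H.; Artemev, A.; Dutordoir, V.; and Picheny, V. 2021. Scalable Thompson sampling using sparse Gaussian process models. In *NeurIPS*. arXiv:2006.05356.

van der Vaart, A., and Wellner, J. 1996. *Weak Convergence and Empirical Processes*. Springer.

# Supplementary Material

## A Theoretical Analysis

### A.1 Proof of Lemma 1 (Upper Bound on $R_T(\lambda)$)

*Cells.* Let $m=CT$. Cut the cube around each $\mathcal X_c$ into $m^d$ closed cubes of side $w/m$. Their nonempty intersections with the domains cover $\mathcal Z$ by $N\le Cm^d\le(CT)^{d+1}$ compact cells, each within one category.

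For a function $u$ on $\mathcal Z$, let $\operatorname{osc}(u)$ be the supremum of $|u(z)-u(z')|$ over pairs in a common cell. Integrating the tail bound in Assumption 1 gives $\mathbb E\sup|\partial_if_c|\le drs$. By the mean value theorem,
$$\mathbb E\operatorname{osc}(f)\le\frac wm\sum_{c=1}^C\sum_{i=1}^d\mathbb E\sup|\partial_if_c|\le\frac KT.\tag{3}$$
In particular, $\max|f|$ is integrable, so the expectations in Eq. (1) are finite. Since $g_t$ has the law of $f$, we also have $\mathbb E\operatorname{osc}(h_t)\le2K/T$.

*Representatives.* Fix $t$ and a value of $\mathcal H_t$, and write $\mathbb E_t$ for the conditional expectation. In the $j$-th cell, choose a point $a_j$ that minimizes $\sigma_t^2$, and put
$$Y_j=h_t(a_j)-\lambda\sigma_t^2(a_j).$$
If $z_t$ lies in cell $j$, then $h_t(z_t)\le h_t(a_j)+\operatorname{osc}(h_t)$ and $\sigma_t^2(z_t)\ge\sigma_t^2(a_j)$. Hence
$$h_t(z_t)-\lambda\sigma_t^2(z_t)\le\max_jY_j+\operatorname{osc}(h_t).\tag{4}$$

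*Exponential moment.* The points $a_j$ are fixed under the conditioning, so $h_t(a_j)\sim\mathcal N(0,2\sigma_t^2(a_j))$ and $\mathbb E_te^{\lambda Y_j}=1$. By Jensen's inequality,
$$\mathbb E_t\max_jY_j\le\frac1\lambda\log\sum_{j=1}^N\mathbb E_te^{\lambda Y_j}=\frac{\log N}{\lambda}.\tag{5}$$

Apply $\mathbb E_t$ to Eq. (4), insert Eq. (5), and then average over $\mathcal H_t$. This gives
$$\mathbb E\big[h_t(z_t)-\lambda\sigma_t^2(z_t)\big]\le\frac{(d+1)\log(CT)}{\lambda}+\frac{2K}{T}.$$
Summing over $t$ proves the lemma. ∎

### A.2 Proof of Lemma 2 (Upper Bound on the Variances)

Suppose category $c$ occurs $T_c\ge1$ times in the sequence. Let $v_1,\dots,v_{T_c}$ be the values of $\bar\sigma_t^2(z_t)$ at those times, and let $G$ be the kernel matrix of those points. By independence, observations in other categories do not affect the $v_j$.

The determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Hence $\det(G+\sigma_\epsilon^2I)=\prod_j(v_j+\sigma_\epsilon^2)$. Using $u\le(1+u)\log(1+u)$ with $u=v_j/\sigma_\epsilon^2$, together with $v_j\le\kappa$, we get
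$$\sum_jv_j\le(\kappa+\sigma_\epsilon^2)\sum_j\log\Big(1+\frac{v_j}{\sigma_\epsilon^2}\Big)=(\kappa+\sigma_\epsilon^2)\log\det(I+\sigma_\epsilon^{-2}G)\le MT_c^\alpha.$$
At most $n$ categories occur, and their counts sum to $T$. By concavity, $\sum_{c:\,T_c\ge1}T_c^\alpha\le n^{1-\alpha}T^\alpha$. ∎

### A.3 Proof of Theorem 4 (Batch Setting)

Eq. (1) and Lemma 1 hold for every $B$. By Eq. (2) and Lemma 2,
$$\sum_{t=1}^T\sigma_t^2(z_t)\le\psi_B^2\,Mn^{1-\alpha}T^\alpha.$$
The proof of Theorem 3 therefore applies with $b$ multiplied by $\psi_B^2$.

For the last claim, group the queries by their position within a batch, as in Vakili et al. (2021). This gives at most $B$ nonempty subsequences, whose lengths $p_i$ sum to $T$. When a query is chosen, all its predecessors in its subsequence have been observed, and further data cannot increase its variance. Applying Lemma 2 to each subsequence gives
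$$\sum_{t=1}^T\sigma_t^2(z_t)\le Mn^{1-\alpha}\sum_ip_i^\alpha\le B^{1-\alpha}Mn^{1-\alpha}T^\alpha.$$
Thus $\psi_B^2$ may be replaced by $B^{1-\alpha}$. ∎

### A.4 The Pointwise Reading of Assumption 1

This section is needed only if the tail bound in Assumption 1 is assumed at each $x$ separately. That assumption was used only for Eq. (3), so it suffices to recover that estimate.

Integrating the pointwise tail bound gives $\mathbb E(\partial_if_c(x))^2\le drs^2$. Integrating the derivative along a segment then gives
$$\|f_c(x)-f_c(x')\|_{L^2}\le\rho(x,x'):=\ell\|x-x'\|_\infty,\qquad\ell=ds\sqrt{dr}.$$

We use the following form of Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8). If $X$ is a separable centered Gaussian process whose $L^2$ increments are bounded by a metric $\rho$, then
$$\mathbb E\sup_{\rho(x,x')\le\delta}|X(x)-X(x')|\le K_0\int_0^\delta\sqrt{\log P(\eta)}\,d\eta,$$
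where $K_0$ is universal and $P(\eta)$ is the $\eta$-packing number for $\rho$.

Here $\log P(\eta)\le d\log(1+\ell w/\eta)\le d\ell w/\eta$. Taking $\delta=\ell w/m$ and summing over categories gives
$$\mathbb E\operatorname{osc}(f)\le2K_0C\ell w\sqrt{d/m}.$$
With $m=(CT)^2$, this is the bound in Eq. (3) with $K$ replaced by $K'=2K_0\ell w\sqrt d$, and now $N\le(CT)^{2d+1}$. Lemma 1 and Theorems 3 and 4 therefore hold with $2d+1$ in place of $d+1$ and $K'$ in place of $K$. ∎
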